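\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bE}{\mathbf E}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}

\title{\bf An elementary proof of universality for ratios of\\
characteristic polynomials in even one-cut matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akemann and Fyodorov derived universal large-$N$ asymptotics for orthogonal
polynomials, their Cauchy transforms and ratios of characteristic polynomials
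at the hard edge, in the bulk and at the soft edge of the spectrum. We give a
short rigorous proof, with two of their formulas amended, for their class of
models. These are the unitary ensembles with weight $|x|^{2\al}e^{-NV(x)}$,
where $\al>-1/2$ and $V$ is an even polynomial in the non-critical one-cut
phase, and their chiral counterparts. No Riemann--Hilbert analysis is used,
and the required asymptotics of the recursion coefficients are proved along
the way. In all three regimes the limit of the Cauchy transform is selected by
one sign condition, which is Bessel's inequality, and is normalized by a
Wronskian.
\end{abstract}

\section{Introduction}\label{intro}

Averages of ratios of characteristic polynomials generate the spectral
correlation functions of a random matrix. In applications to QCD they are
partition functions with fermionic and bosonic flavors. For unitary invariant
ensembles Fyodorov and Strahov \cite{FS} expressed them as determinants of
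orthogonal polynomials and their Cauchy transforms, so their universality is a
question about these two families of functions.

Akemann and Fyodorov \cite{AF} addressed this question for even polynomial
potentials with a logarithmic term, in the one-cut phase and away from
critical points. They showed that both families satisfy one differential
equation, whose microscopic limits are solved by Bessel, trigonometric and
Airy functions. As they point out, the argument is partly heuristic. The
convergence of the recursion coefficients is taken from Riemann--Hilbert
theory, and the solution of the limiting equation is chosen by matching and by
continuation from the Gaussian case. In addition, the soft edge requires a
rate of convergence, and the limits cannot be inserted directly into the
determinant of \cite{FS}, since its matrix has rank at most two at leading
order.

Rigorous proofs were given by Strahov and Fyodorov \cite{SF} in the bulk, by
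Vanlessen \cite{Van} at the origin, and by Bertola and Cafasso \cite{BC} at the
soft edge. They rest on the steepest descent analysis of a Riemann--Hilbert
problem \cite{DKMVZ,KV}. That method reaches more general potentials, but it
needs a chain of transformations, a global parametrix, local Airy and Bessel
parametrices, and the theory of small-norm problems. Breuer and Strahov
\cite{BS} avoid it for balanced ratios in the bulk of a fixed measure, taking
the sine kernel limit as input. Pastur and Shcherbina \cite{PS} avoid it for
eigenvalue statistics at the soft edge, using the expansion of \cite{APS}.

Our aim is to prove the whole result of \cite{AF} by elementary means. The
proof has two main steps. First, the products of a polynomial and a Cauchy
transform are bounded away from the spectrum and satisfy a differential
equation with a large parameter. Cauchy's formula then gives the recursion
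coefficients up to $O(1/N)$. Second, the ratio of two consecutive Cauchy
transforms has an imaginary part of fixed sign in the upper half plane. In each
regime only one solution of the limiting equation has this property, up to a
factor. The polynomial is then recovered as the jump of its Cauchy transform.
Apart from textbook facts on equilibrium measures, orthogonal polynomials and
special functions, we quote only the finite-$N$ identity of \cite{FS}.

Several ingredients are known. The differential relations go back to Shohat,
see \cite{CI,KF}, and their use for Cauchy transforms is the idea of \cite{AF}.
Lemma \ref{macro} is standard weighted potential theory \cite{ST}. The products
just mentioned form the projector used in \cite{BE}, and inverting a
linearized equation by means of the non-vanishing of the density is familiar
from \cite{Joh,APS}. The sign condition is Weyl's. It enters other approaches
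to universality, for kernels of fixed measures in \cite{ELS} and for point
processes in \cite{BH}. Our contribution is the short route through these
ingredients.

Section \ref{defs} contains the definitions and assumptions. Section \ref{diff}
collects exact identities at finite $N$, first for the unitary ensemble (UE) and
then for the chiral one (chUE). In Section \ref{univ} we prove universality for
the wave functions (Theorem \ref{main}) and for the ratios (Theorem
\ref{ratios}). Section \ref{con} compares the statements with those of
\cite{AF}.

\section{Definitions}\label{defs}

The eigenvalues of the $N\times N$ matrix $H$ have a joint density proportional
to $\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i)$. For the UE,
\[
w(x)=|x|^{2\al}e^{-NV(x)},\qquad x\in\R,\quad \al>-\tfrac12,
\]
where $V$ is an even polynomial of degree $d\ge2$ with positive leading
coefficient. Let $p_n=f_n^{-1/2}x^n+\dots$ be the orthonormal polynomials. They
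have parity $(-1)^n$. With $c_n=\sqrt{f_n/f_{n-1}}$ and $c_0=0$ they satisfy
\begin{align}
zp_n&=c_{n+1}p_{n+1}+c_np_{n-1},\label{rec}\\
(z-x)\sum_{j<n}p_j(z)p_j(x)&=c_n\big(p_n(z)p_{n-1}(x)-p_{n-1}(z)p_n(x)\big).\label{CD}
\end{align}
The Cauchy transforms and the wave functions are
\[
h_n(z)=\frac1{2\pi i}\int\frac{p_n(x)w(x)}{x-z}\,dx,\qquad
\psi_n=w^{1/2}p_n,\qquad \chi_n=w^{-1/2}h_n,
\]
where $w(z)^{1/2}=z^\al e^{-NV(z)/2}$ on $\C\setminus(-\infty,0]$. We write
$F^*(z)=\overline{F(\bar z)}$.

Take $r=L+M$ distinct points $z_i$, of which the first $M\le N$ lie off the
support of $w$. We include the weight factors in the definition of the ratio:
\[
\mathcal K_N=\left\langle
\frac{\prod_{i=M+1}^{r}w(z_i)^{1/2}\det(z_i-H)}
{\prod_{i=1}^{M}w(z_i)^{1/2}\det(z_i-H)}\right\rangle,\qquad
\Delta(z)=\prod_{i<j\le M}(z_j-z_i)\prod_{M<i<j}(z_j-z_i).
\]
Put $\varphi^{(i)}=\chi$ for $i\le M$ and $\varphi^{(i)}=\psi$ for $i>M$. The
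identity of \cite{FS}, see also \cite[Theorem 2.13]{BDS}, holds for any weight
with finite moments and reads
\begin{equation}\label{FS}
\mathcal K_N=(-1)^{\binom M2}(-2\pi i)^M\,
\frac{\prod_{j=N}^{N+L-1}\sqrt{f_j}}{\prod_{j=N-M}^{N-1}\sqrt{f_j}}\;
\frac{\det\big[\varphi^{(i)}_{N-M}(z_i),\dots,\varphi^{(i)}_{N+L-1}(z_i)\big]_{i=1}^r}{\Delta(z)}.
\end{equation}

Let $\rho$ be the equilibrium density of $V$, and set
\[
U(z)=\int\log|z-x|\,\rho(x)\,dx,\qquad G(z)=\int\frac{\rho(x)\,dx}{z-x}.
\]
This probability density is characterized by the existence of a constant $\ell$
such that $2U-V\le\ell$ on $\R$, with equality on the support \cite{ST}. In the
one-cut phase the support is an interval $[-a,a]$, and we rescale $x$ so that
$a=1$. Then
\begin{equation}\label{eq}
\rho(x)=\frac1\pi A(x)\sqrt{1-x^2},\qquad
\tfrac12V'(z)-G(z)=A(z)\sqrt{z^2-1},
\end{equation}
where $A$ is an even polynomial of degree $d-2$ and $\sqrt{z^2-1}\sim z$ at
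infinity \cite{Deift}. Throughout we assume that $V$ is one-cut and
non-critical:
\begin{itemize}
\item[(H1)] $A>0$ on $[-1,1]$;
\item[(H2)] $2U(x)-V(x)<\ell$ for $|x|>1$.
\end{itemize}
In \cite{AF} the one-cut phase is expressed through the convergence of the
recursion coefficients. To include this formulation we allow (H2) to be
replaced by
\begin{itemize}
\item[(H2$'$)] $c_n\to\frac12$ whenever $N\to\infty$ and $n/N\to1$.
\end{itemize}
Either of (H2) and (H2$'$) suffices for all that follows.

\section{A differential system for the polynomials and their Cauchy transforms}\label{diff}

\subsection{The Unitary Ensemble}

If $P$ is a polynomial of degree at most $n$, then $(P(x)-P(z))/(x-z)$ is
orthogonal to $p_n$. Hence
\begin{equation}\label{mult}
P(z)h_n(z)=\frac1{2\pi i}\int\frac{P(x)p_n(x)w(x)}{x-z}\,dx .
\end{equation}
In particular $h_n$ obeys (\ref{rec}) for $n\ge1$. With
$D(z,x)=(V'(z)-V'(x))/(z-x)$ define
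\[
A_n=c_n\!\int\! Dp_n^2w\,dx,\qquad
\tilde A_n=c_n\!\int\! Dp_{n-1}^2w\,dx,\qquad
B_n=\tfrac12V'+c_n\!\int\! Dp_np_{n-1}w\,dx .
\]
The polynomials $A_n$ and $\tilde A_n$ have the same leading term as $2c_nA$.
The polynomial $B_n$ is odd and has the same leading term as $zA$. By
(\ref{rec}), all their coefficients are fixed polynomials in
$c_{n-d},\dots,c_{n+d}$.

\begin{lemma}\label{system}
Let $n>d$ and $\beta=(-1)^n\al$. For both $\varphi=\psi$ and $\varphi=\chi$,
\begin{equation}\label{ode}
\begin{pmatrix}\varphi_n\\ \varphi_{n-1}\end{pmatrix}'
=\mathcal M\begin{pmatrix}\varphi_n\\ \varphi_{n-1}\end{pmatrix},\qquad
\mathcal M=N\begin{pmatrix}-B_n&A_n\\-\tilde A_n&B_n\end{pmatrix}
+\frac\beta z\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\end{equation}
Moreover,
\begin{equation}\label{string}
Nc_n\int V'p_np_{n-1}w\,dx=n+\al-\beta .
\end{equation}
\end{lemma}

\begin{proof}
For $m\in\{n,n-1\}$ let $Q_m=p_m'+(1-(-1)^m)\al p_m/x$, a polynomial of degree
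$m-1$. We claim that
\[
\int Q_mp_jw\,dx=N\int V'p_mp_jw\,dx\qquad(j<n).
\]
If $j-m$ is even, both sides vanish by parity. Otherwise $j<m$, the function
$p_mp_jw$ is absolutely continuous, and the claim is $\int(p_mp_jw)'dx=0$. Here
we use that $p_m$ is orthogonal to $p_j'$ and, for even $m$, to the polynomial
$p_j/x$. The case $m=n$, $j=n-1$ is (\ref{string}).

Now expand $Q_m(z)$ in the $p_j(z)$, write $V'(x)=V'(z)-(z-x)D(z,x)$, and use
(\ref{CD}). This gives
\[
Q_n=N\big[(\tfrac12V'-B_n)p_n+A_np_{n-1}\big],\qquad
Q_{n-1}=N\big[-\tilde A_np_n+(\tfrac12V'+B_n)p_{n-1}\big],
\]
which is (\ref{ode}) for $\psi$.

Equivalently, $F=(wp_n,wp_{n-1})^T$ satisfies
$xF'=(x\mathcal M+\al-\frac N2xV')F$ on $\R\setminus\{0\}$. The matrix on the
right is a polynomial of degree at most $d\le n-1$. The Cauchy transform
commutes with multiplication by it, by (\ref{mult}), and with $x\,d/dx$, by
partial integration. So $(h_n,h_{n-1})^T$ satisfies the same equation as $F$.
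This is (\ref{ode}) for $\chi$.
\end{proof}

Eliminating $\varphi_{n-1}$ gives a common second order equation as in
\cite{AF}, but we keep the system. It shows that $\chi_n$ continues from the
upper half plane to a function $\chi_n^+$ on $\C\setminus(-\infty,0]$. Since
$h_n^*=-h_n$ and $h_n$ has the jump $p_nw$ across the real line,
\begin{equation}\label{jump}
\chi_n=-(\chi_n^+)^*\quad(\im z<0),\qquad \psi_n=\chi_n^++(\chi_n^+)^* .
\end{equation}
It is therefore enough to find the asymptotics of $\chi_n^+$. We shall
recognize this solution by means of the form
\[
\omega(Y)=\im(\overline{Y_1}\,Y_2),\qquad Y\in\C^2,
\]
which is invariant under real matrices of determinant one.

\begin{lemma}\label{sign}
Let $n>d$. For $\im z>0$ we have $\omega(\chi_n,\chi_{n-1})\ge0$ and
$\omega(\psi_n,\psi_{n-1})\le0$. For $z>0$ we have
$\omega(\chi_n^+,\chi_{n-1}^+)=1/(4\pi c_n)$.
\end{lemma}

\begin{proof}
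The inequality for $\psi$ is (\ref{CD}) with $x=\bar z$. For $\chi$, complete
the recursion by $zh_0=c_1h_1-\sqrt{f_0}/(2\pi i)$. Multiply the equation for
$zh_j$ by $\overline{h_j}$, take imaginary parts and sum over $j<n$. The sum
telescopes to
\[
c_n\,\omega(h_n,h_{n-1})=\im z\,\Big(\frac1{4\pi^2}\int\frac{w(x)\,dx}{|x-z|^2}-\sum_{j<n}|h_j(z)|^2\Big).
\]
This is nonnegative by Bessel's inequality, because the $h_j(z)$ are the
coefficients of $1/(2\pi i(x-z))$ in the orthonormal system $p_j$.

Integrating (\ref{CD}) against $w(x)/(x-z)$ gives the Wronskian
\begin{equation}\label{wr}
c_n(\psi_n\chi_{n-1}-\psi_{n-1}\chi_n)=\frac i{2\pi}.
\end{equation}
The last assertion follows by inserting (\ref{jump}) for $z>0$.
\end{proof}

\subsection{The chiral Unitary Ensemble}

The chUE has the weight $w^{ch}(x)=x^\nu e^{-NV^{ch}(x)}$ on $x>0$, with
$\nu>-1$ and $V^{ch}(y^2)=2V(y)$. As in \cite{AF}, we associate with it the UE
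weight $w(y)=|y|\,w^{ch}(y^2)$. This has $\al=\nu+\frac12$ and $2N$ in place of
$N$. The substitution $x=y^2$ and parity give
\begin{equation}\label{chiral}
p_n^{ch}(z^2)=p_{2n}(z),\qquad h_n^{ch}(z^2)=\frac{h_{2n}(z)}z,\qquad
f_n^{ch}=f_{2n}.
\end{equation}
With the branch $w^{ch}(z^2)^{1/2}=z^{-1/2}w(z)^{1/2}$, both wave functions
satisfy $\varphi_n^{ch}(z^2)=z^{-1/2}\varphi_{2n}(z)$. Their asymptotics are
thus contained in those for the UE.

\section{Universality}\label{univ}

From now on $n=N+k$, where $k\in\mathbb Z$ is fixed and $N\to\infty$. By parity
it suffices to magnify the spectrum around a point $\la\in[0,1]$. We put
\[
z=\la+\frac\zeta s,\qquad s=NA(\la)\sigma,\qquad
\sigma=\begin{cases}\sqrt{1-\la^2},&\la<1,\\[2pt] \big(2/(NA(1))\big)^{1/3},&\la=1.\end{cases}
\]
Thus $s=N\pi\rho(\la)$ for $\la<1$, and $s=(2A(1)^2)^{1/3}N^{2/3}=2/\sigma^2$
for $\la=1$. The variable $\zeta$ ranges over
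$\Omega=\C\setminus(-\infty,0]$ if $\la=0$, and over $\Omega=\C$ otherwise. Set
\[
Y_n^\varphi(\zeta)=\Big(\sigma^{1/2}\varphi_n(z),\;
\sigma^{-1/2}\big(\varphi_{n-1}(z)-\la\varphi_n(z)\big)\Big).
\]
The limits will be expressed through
\[
E_n(\zeta)=\begin{cases}
\frac12(-1)^{\lfloor n/2\rfloor}\sqrt\zeta\,H^{(1)}_{\al-(-1)^n/2}(\zeta),&\la=0,\\[4pt]
(2\pi)^{-1/2}e^{i(\zeta-n\phi)},\quad \phi=\arccos\la,&0<\la<1,\\[4pt]
2^{-1/2}\big(\Ai(\zeta)+i\Bi(\zeta)\big)=\sqrt2\,e^{i\pi/3}\Ai(e^{-2\pi i/3}\zeta),&\la=1.
\end{cases}
\]
Let $\bE_n=(E_n,E_{n-1})$ for $\la=0$, and $\bE_n=(E_n,E_n')$ for $\la>0$.

\begin{theorem}\label{main}
Let $V$ be an even one-cut polynomial potential satisfying {\rm(H1)} and either
{\rm(H2)} or {\rm(H2$'$)}. Let $\al>-\frac12$ and $\la\in[0,1]$. There are
numbers $\kappa_N$ of modulus one, independent of $k$ and $\zeta$, such that
\[
Y_n^\psi=\kappa_N\bE_n+\bar\kappa_N\bE_n^*+o(1),\qquad
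Y_n^\chi=\begin{cases}\phantom{-}\kappa_N\bE_n+o(1),&\im\zeta>0,\\
-\bar\kappa_N\bE_n^*+o(1),&\im\zeta<0,\end{cases}
\]
uniformly on compact subsets of $\Omega$. One can take $\kappa_N=1$ for $\la=0$
and $\kappa_N\in\{\pm1\}$ for $\la=1$. For $\la=0$ the formula for $\psi$,
divided by $\zeta^\al$, holds uniformly on compact subsets of $\C$.
\end{theorem}

We first determine the limit of the system (\ref{ode}). We then select the
solution, for all $\la$ at once, and finally read off the three regimes.

\subsection{The large-$N$ limit of the coefficients}

\begin{lemma}\label{macro}
Fix $k_0\ge|k|$, $\ep>0$ and $q\ge0$, with $k_0$ an integer.
\begin{itemize}
\item[\rm(a)] The $c_j$ with $j\le N+k_0$ are bounded uniformly in $j$ and $N$.
\item[\rm(b)] $\int_{|x|>1+\ep}|x|^qp_n^2w\,dx$ is exponentially small in $N$.
\item[\rm(c)] $p_n'(z)/(Np_n(z))\to G(z)$ for all sufficiently large $|z|$.
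\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $m\ge\max(\al,0)$. For $j\le N+k_0$ the function
\[
z^mp_j(z)\,\big(z+\sqrt{z^2-1}\big)^{-m-k_0-1}
\exp\Big(\tfrac12N\ell-N\int\log(z-x)\rho(x)\,dx\Big)
\]
is analytic off $[-1,1]$ and vanishes at infinity. Its boundary values have
modulus $|x|^m|p_j|e^{-NV/2}\le|p_j|\sqrt w$, and hence $L^2$ norm at most one.
By Cauchy's formula the function is $O(1/|z|)$ for $|z|\ge1+\ep$, uniformly in
$j$ and $N$. That is,
\begin{equation}\label{BW}
|p_j(z)|\le C|z|^{k_0}e^{N(U(z)-\ell/2)}\qquad(|z|\ge1+\ep).
\end{equation}

Since $V+\ell-2U\ge|x|$ for large $|x|$, this bounds
$c_j^2+c_{j+1}^2=\int x^2p_j^2w\,dx$ and proves (a). Under (H2) it also gives
(b). Under (H2$'$) there is $\delta>0$ such that $2c_j\le1+\ep/2$ for
$|j-N|\le2\delta N$ and large $N$. Then (\ref{rec}) gives
$\int x^{2l}p_n^2w\,dx\le(1+\ep/2)^{2l}$ for $l=\lfloor\delta N\rfloor$, and (b)
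follows from Markov's inequality.

For (c), let $P=\prod_{j=1}^n(x-x_j)$, where $\int_{-1}^{x_j}\rho=j/n$ and
$x_j\le1$. For real $x$ and $\delta>0$ the function $t\mapsto\log|x+i\delta-t|$
has Lipschitz constant at most $1/\delta$. Also $U$ is Lipschitz, because $G$ is
bounded. Taking $\delta=N^{-1/2}$ we get, uniformly on $\R$,
\[
\log|P(x)|\le\log|P(x+i\delta)|\le nU(x+i\delta)+2/\delta\le nU(x)+O(\sqrt N).
\]
Since $2U-V\le\ell$, it follows that
$f_n\le\int P^2w\,dx\le e^{N\ell+O(\sqrt N)}$.

The zeros of $p_n$ are the eigenvalues of the truncated recursion matrix. By (a)
they lie in a fixed disc $|z|<R$, and we take $R>1+\ep$. The function
\[
N^{-1}\log\big|z^{-k}\sqrt{f_n}\,p_n(z)\big|-U(z)
\]
is harmonic on $|z|\ge R$ including infinity, where it vanishes. By (\ref{BW})
it is bounded above by $O(N^{-1/2})$ on $|z|=R$, hence also outside. By
Harnack's inequality it tends to zero locally uniformly on $|z|>R$.
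Differentiation gives (c).
\end{proof}

\begin{proposition}\label{coef}
We have $c_n=\frac12+O(1/N)$ and, coefficientwise,
\[
A_n=A+O(1/N),\qquad\tilde A_n=A+O(1/N),\qquad B_n=zA+O(1/N).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: algebraic relations.} The coefficients of $A_n,\tilde A_n,B_n$ are
bounded by Lemma \ref{macro}(a). For large real $z$, both $\psi_n'/(N\psi_n)$
and $\psi_{n-1}'/(N\psi_{n-1})$ tend to $G-\frac12V'$ by (c). The matrix
$\mathcal M-\operatorname{diag}(\psi_n'/\psi_n,\psi_{n-1}'/\psi_{n-1})$ is
singular by (\ref{ode}). Taking its determinant and using (\ref{eq}), we find
\begin{equation}\label{curve}
B_n^2-A_n\tilde A_n\longrightarrow(z^2-1)A^2 .
\end{equation}

Next consider the following products, evaluated by (\ref{mult}) and (\ref{wr}):
\begin{align*}
S&=-2\pi ic_n\psi_n\chi_n=c_n\int\frac{p_n^2w\,dx}{z-x},\qquad
\tilde S=-2\pi ic_n\psi_{n-1}\chi_{n-1}=c_n\int\frac{p_{n-1}^2w\,dx}{z-x},\\
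T&=-\pi ic_n(\psi_n\chi_{n-1}+\psi_{n-1}\chi_n)=\frac12+c_n\int\frac{p_np_{n-1}w\,dx}{z-x}.
\end{align*}
By (\ref{wr}) and (\ref{ode}) they satisfy $T^2-S\tilde S=\frac14$ and
\[
S'=2N(A_nT-B_nS)+\tfrac{2\beta}zS,\quad
\tilde S'=2N(B_n\tilde S-\tilde A_nT)-\tfrac{2\beta}z\tilde S,\quad
T'=N(A_n\tilde S-\tilde A_nS).
\]
By (H1) we can choose $\ep>0$ so that $A$ has no zero on $I=[-1-\ep,1+\ep]$.
From here on $S,\tilde S,T$ denote the same expressions with the integrals
restricted to $I$. These functions and their derivatives are locally bounded
on $\C\setminus I$, uniformly in $N$. For $|\im z|\ge1/N$ the restriction
changes them by exponentially small amounts, by Lemma \ref{macro}(b). Hence
\begin{equation}\label{alg}
A_nT-B_nS,\quad \tilde A_nT-B_n\tilde S,\quad A_n\tilde S-\tilde A_nS,\quad
T^2-S\tilde S-\tfrac14\quad\text{are all }O(1/N)
\end{equation}
on any compact subset of $\C\setminus I$, at first for $|\im z|\ge1/N$. Moving
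$z$ by at most $1/N$ changes these four expressions by $O(1/N)$, so the
condition on $\im z$ can be dropped.

\emph{Step 2: the limit.} Pass to a subsequence along which
$c_n,A_n,\tilde A_n,B_n,S,\tilde S,T$ converge, and mark the limits by
$\infty$. By (\ref{curve}) and (\ref{alg}),
\[
(z^2-1)A^2S_\infty^2=(B_\infty^2-A_\infty\tilde A_\infty)S_\infty^2
=A_\infty^2(T_\infty^2-S_\infty\tilde S_\infty)=\tfrac14A_\infty^2 .
\]
So the rational function $A_\infty/A$ has no pole off $I$. It has none on $I$,
where $A\ne0$, and it tends to $2c_\infty$ at infinity. Thus
$A_\infty=2c_\infty A$. In the same way $\tilde A_\infty=2c_\infty A$. Now
(\ref{curve}) reads
\[
B_\infty^2=(z^2-1+4c_\infty^2)A^2.
\]
Since $B_\infty(0)=0$, we get $c_\infty=\frac12$, and the leading term gives
$B_\infty=zA$. These limits do not depend on the subsequence. We also obtain
$S^2\to1/(4(z^2-1))$.

\emph{Step 3: the rate.} Let $\Gamma$ be a contour around $I$ such that $A$ has
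no zero on or inside it. For large $N$ the same holds for $A_n$, and $|S|$ is
bounded below on $\Gamma$. By (\ref{alg}),
\[
\frac TS=\frac{B_n}{A_n}+O(1/N),\qquad
\frac{\tilde S}S=\frac{\tilde A_n}{A_n}+O(1/N)\qquad\text{on }\Gamma .
\]
The quotients on the right are analytic inside $\Gamma$. Those on the left are
analytic outside, because the Stieltjes transform $S$ of a positive measure on
$I$ has no zero off $I$. By parity their polynomial parts at infinity are
$z/(2c_n)$ and $1$, up to exponentially small errors.

Apply $\frac1{2\pi i}\oint_\Gamma\frac{dt}{z-t}$ with $z$ outside $\Gamma$. This
annihilates the quotients on the right, and reproduces those on the left minus
their polynomial parts. On a fixed large circle we therefore have
$T/S=z/(2c_n)+O(1/N)$ and $\tilde S/S=1+O(1/N)$. On that circle $T$ is close to
$\frac12$, so the last relation in (\ref{alg}) gives
\[
2T=\frac z{\sqrt{z^2-4c_n^2}}+O(1/N).
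\]
By (\ref{string}) and Lemma \ref{macro}(b),
$\frac1{2\pi i}\oint V'T\,dz=1+O(1/N)$. The expansion at infinity gives
$\frac1{2\pi i}\oint2GT\,dz=1$. Subtract, use (\ref{eq}), and put
$\tau=4c_n^2-1$:
\[
O(1/N)=\frac1{2\pi i}\oint zA(z)\sqrt{\frac{z^2-1}{z^2-1-\tau}}\,dz
=\frac\tau{4\pi i}\oint\frac{zA(z)}{z^2-1}\,dz+O(\tau^2)
=\frac\tau2A(1)+O(\tau^2).
\]
Since $\tau\to0$ and $A(1)>0$, we conclude that $\tau=O(1/N)$. This holds for
every fixed $k$. The coefficients of $A_n,\tilde A_n,B_n$ are fixed polynomials
in $c_{n-d},\dots,c_{n+d}$, so they converge at the same rate.
\end{proof}

\subsection{The choice of solution}

The vector $Y=Y_n^\varphi$ is obtained from $(\varphi_n,\varphi_{n-1})$ by a real
matrix of determinant one and norm $O(\sigma^{-1/2})$. By Proposition
\ref{coef},
\[
\mathcal M=NA(z)\begin{pmatrix}-z&1\\-1&z\end{pmatrix}
+\frac\beta z\begin{pmatrix}1&0\\0&-1\end{pmatrix}+O(1).
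\]
In the system for $dY/d\zeta$ the first term becomes
\[
\frac{A(z)}{A(\la)}\begin{pmatrix}-\zeta/(s\sigma)&1\\[2pt]
(\la^2-1+2\la\zeta/s)/\sigma^2&\zeta/(s\sigma)\end{pmatrix}.
\]
The term $O(1)$ becomes $O(1/(s\sigma))$, which is at most $O(N^{-1/3})$. The
same is true of the term with $\beta$ unless $\la=0$. Up to errors that vanish
locally uniformly on $\Omega$, the coefficient matrix is therefore
\begin{equation}\label{limit}
\begin{pmatrix}\beta/\zeta&1\\-1&-\beta/\zeta\end{pmatrix}\ \ (\la=0),\qquad
\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ \ (0<\la<1),\qquad
\begin{pmatrix}0&1\\ \zeta&0\end{pmatrix}\ \ (\la=1).
\end{equation}

\begin{lemma}\label{select}
The vector $\bE_n$ solves the system with matrix (\ref{limit}), and
$\omega(\bE_n)=1/(2\pi)$ for $\zeta>0$. Every solution with $\omega(Y)\ge0$ in
the upper half plane is a multiple of $\bE_n$.
\end{lemma}

\begin{proof}
The first sentence is immediate in the bulk. At the edges it follows from the
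Airy equation, the recurrences for Bessel functions, and the Wronskians
$\Ai\Bi'-\Ai'\Bi=1/\pi$ and
$\im\big(\overline{H^{(1)}_{\mu+1}}H^{(1)}_\mu\big)=2/(\pi\zeta)$, see
\cite[Chapters 9, 10]{AS}. In particular $\bE_n$ and $\bE_n^*$ form a basis of
solutions.

Let $\zeta\to\infty$ along the positive imaginary axis. By the standard
asymptotics \cite{AS}, $\bE_n$ decays and $\bE_n^*$ grows. The ratio of the
second component of $\bE_n^*$ to the first is asymptotic to $-i$ for $\la<1$,
and to $-\sqrt\zeta$ for $\la=1$. So any solution containing $\bE_n^*$
eventually has $\omega(Y)=|Y_1|^2\im(Y_2/Y_1)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Y=Y_n^{\chi^+}$. Every subsequence has a further subsequence along which
the parity of $n$ is constant and $Y(1)/|Y(1)|$ converges. Solutions of linear
systems depend continuously on their coefficients and initial data. So
$Y/|Y(1)|$ converges along it, locally uniformly on $\Omega$, to a nonzero
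solution of the limiting system. By Lemmas \ref{sign} and \ref{select} this
solution is a multiple of $\bE_n$. Hence, along the full sequence,
\[
Y=\kappa_{N,k}\big(\bE_n+o(1)\big),\qquad\kappa_{N,k}=Y_1(1)/E_n(1).
\]
Evaluating $\omega$ at $\zeta=1$ gives
$1/(4\pi c_n)=|\kappa_{N,k}|^2(1/(2\pi)+o(1))$, so $|\kappa_{N,k}|\to1$.

We have $\sigma^{1/2}\chi^+_{n-1}=\la Y_1+\sigma Y_2$, and the same combination
of the components of $\bE_n$ equals $E_{n-1}+o(1)$. Thus
$\kappa_{N,k-1}=\kappa_{N,k}+o(1)$, and
$\kappa_N=\kappa_{N,0}/|\kappa_{N,0}|$ serves for all $k$. The asymptotic
formulas now follow from (\ref{jump}). The additional assertions for $\la=0$
and $\la=1$ are proved in Sections \ref{hard} and \ref{soft}.
\end{proof}

\subsection{The hard edge}\label{hard}

Let $y>0$. The zeros of $p_n$ are real and symmetric, so $i^{-n}p_n(iy)>0$. By
(\ref{mult}) and parity,
\[
p_n(iy)h_n(iy)=\frac y{2\pi}\int\frac{p_n^2w\,dx}{x^2+y^2}>0.
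\]
Hence $\chi_n(iy)$ has argument $-\pi(n+\al)/2$. So does $E_n(iy)$, because
$H^{(1)}_\mu(iy)=\frac2\pi e^{-i\pi(\mu+1)/2}K_\mu(y)$ with $K_\mu(y)>0$. Thus
$\kappa_N\to1$. With $\mu=\al-\frac12$ for even $n$ and $\mu=\al+\frac12$ for
odd $n$, we obtain
\[
(-1)^{\lfloor n/2\rfloor}\psi_n=\sqrt\zeta\,J_\mu(\zeta)+o(1),\qquad
(-1)^{\lfloor n/2\rfloor}\chi_n=\begin{cases}
\phantom{-}\frac12\sqrt\zeta\,H_\mu^{(1)}(\zeta)+o(1),&\im\zeta>0,\\[3pt]
-\frac12\sqrt\zeta\,H_\mu^{(2)}(\zeta)+o(1),&\im\zeta<0.\end{cases}
\]
After division by $\zeta^\al$, the error in the first formula is entire and has
parity $(-1)^n$. It tends to zero on the right half of every circle about the
origin. It therefore does so on the whole circle, and inside by the maximum
principle. For the chUE, (\ref{chiral}) gives Bessel and Hankel functions of
order $\mu=\nu$.

\subsection{The bulk of the spectrum}

Writing $\kappa_N=e^{i\theta_N}$, we have for $0<\la<1$
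\begin{equation}\label{bulk}
\psi_n=\sqrt{\frac2{\pi\sigma}}\cos(\zeta-n\phi+\theta_N)+o(1),\qquad
\chi_n=\pm\frac{e^{\pm i(\zeta-n\phi+\theta_N)}}{\sqrt{2\pi\sigma}}+o(1)\quad(\pm\im\zeta>0).
\end{equation}

\subsection{The soft edge}\label{soft}

Let $\kappa$ be a limit point of $\kappa_N$. The corresponding limit of
$Y_n^\psi$ is $(u,u')$, where $u=\sqrt2(\re\kappa\,\Ai-\im\kappa\,\Bi)$. By Lemma
\ref{sign}, $\omega(u,u')\le0$ in the upper half plane. If $\im\kappa\ne0$, then
$u'/u\sim\sqrt\zeta$ along the ray $\arg\zeta=\pi/6$, which contradicts this
inequality. So we may take $\kappa_N\in\{\pm1\}$, and the proof of Theorem
\ref{main} is complete. Explicitly,
\begin{equation}\label{airy}
\kappa_N\sqrt{\tfrac\sigma2}\,\psi_n\to\Ai(\zeta),\qquad
\kappa_N\sqrt{\tfrac\sigma2}\,\chi_n\to\pm e^{\pm i\pi/3}\Ai(e^{\mp2\pi i/3}\zeta)\quad(\pm\im\zeta>0).
\end{equation}
The second component of $Y_n^\varphi$ shows that, in the same normalization,
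$(\varphi_{n-1}-\varphi_n)/\sigma$ tends to the derivative of the limit. This is
the correction term of \cite[Section 4.3]{AF}.

\subsection{Ratios of characteristic polynomials}

Fix $L,M\ge0$, and put $r=L+M$ and $n=N-M+\lfloor r/2\rfloor$. Let
$z_i=\la+\zeta_i/s$ with $\zeta_i\in\Omega$, where $\im\zeta_i\ne0$ for
$i\le M$. Let $(u_i,v_i)$ be the leading term at $\zeta_i$ given by Theorem
\ref{main}, taken for $Y_n^\chi$ if $i\le M$ and for $Y_n^\psi$ if $i>M$. For
the chUE the characteristic polynomials are evaluated at $z_i^2$. In that case
$s$ and $(u_i,v_i)$ refer to the associated UE and to the index $2n$.

\begin{theorem}\label{ratios}
Under the assumptions of Theorem \ref{main}, locally uniformly in the $\zeta_i$,
\begin{equation}\label{K}
\mathcal K_N=C\,f_N^{(L-M)/2}s^\gamma\left(
\frac{\det\big[u_i,\,v_i,\,\zeta_iu_i,\,\zeta_iv_i,\,\zeta_i^2u_i,\dots\big]_{i=1}^r}{\Delta(\zeta)}+o(1)\right),
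\end{equation}
where $\gamma=\lfloor(L-M)^2/4\rfloor$ for $\la<1$ and $\gamma=(L-M)^2/4$ for
$\la=1$. For the chUE the same formula holds with $f_N^{ch}$ if $\la>0$, while
for $\la=0$
\begin{equation}\label{Kch}
\mathcal K_N^{ch}=C\,(f_N^{ch})^{(L-M)/2}s^{(L-M)^2/2}\left(
\frac{\det\big[u_i,\,\zeta_iv_i,\,\zeta_i^2u_i,\,\zeta_i^3v_i,\dots\big]_{i=1}^r}
{\Delta(\zeta^2)\prod_i\sqrt{\zeta_i}}+o(1)\right).
\end{equation}
The constants $C\ne0$ depend only on $L$, $M$, $\la$ and the type of ensemble.
Coinciding arguments are understood by continuity. For even $r$ the
determinants depend on neither $V$ nor $N$. For odd $r$ they depend on $V$ only
through $\kappa_N$.
\end{theorem}

\begin{proof}
Since $c_{N+j}\to\frac12$ for each fixed $j$, the prefactor in (\ref{FS}) is
asymptotic to a nonzero constant times $f_N^{(L-M)/2}$. Order the columns as
$\varphi_n,\varphi_{n-1},\varphi_{n+1},\varphi_{n-2},\dots$. All rows obey the
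recursion (\ref{rec}). Hence the columns
\[
\varphi_n,\ \varphi_{n-1},\ z\varphi_n,\ z\varphi_{n-1},\ z^2\varphi_n,\ \dots
\]
arise from them by a triangular matrix. Its diagonal entries are products of
recursion coefficients and tend to powers of $\frac12$. Further triangular
operations, with unit diagonal, replace $z^j$ by $(z-\la)^j=(\zeta/s)^j$ and
$\varphi_{n-1}$ by $\varphi_{n-1}-\la\varphi_n$.

Theorem \ref{main} now applies entry by entry. The powers of $\sigma$ cancel,
except for one factor $\sigma^{-1/2}$ when $r$ is odd. That factor is constant
for $\la<1$ and equals $(s/2)^{1/4}$ for $\la=1$. The remaining power of $s$,
including the contribution of $\Delta(z)$, is
\[
\binom L2+\binom M2-\Big\lfloor\frac{(r-1)^2}4\Big\rfloor=\Big\lfloor\frac{(L-M)^2}4\Big\rfloor .
\]
This proves (\ref{K}).

For the chUE, (\ref{chiral}) gives a factor $z_i^{-1/2}$ in each row and the
columns $\varphi_{2n},\varphi_{2n-2},\varphi_{2n+2},\dots$. The recursion turns
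them into
$\varphi_{2n},z\varphi_{2n-1},z^2\varphi_{2n},z^3\varphi_{2n-1},\dots$. For
$\la=0$ this yields (\ref{Kch}), with the power
$2\binom L2+2\binom M2-\binom r2+\frac r2=\frac12(L-M)^2$. For $\la>0$ we replace
$z^{2j}$ by $(z^2-\la^2)^j$, and $z\varphi_{2n-1}$ by
$z\varphi_{2n-1}-\la^2\varphi_{2n}$. With $Y=Y_{2n}^\varphi$ we have
\[
s(z^2-\la^2)=2\la\zeta+o(1),\qquad
\sigma^{-1/2}(z\varphi_{2n-1}-\la^2\varphi_{2n})=zY_2+\frac{\la\zeta}{s\sigma}Y_1=\la Y_2+o(1),
\]
and we recover (\ref{K}).

The error terms are analytic in the $\zeta_i$. Cauchy's formula on small circles
of different radii therefore extends the estimates to coinciding arguments.

Finally, a change of $n$ or of $\kappa_N$ multiplies all the vectors $(u_i,v_i)$
by one and the same real rotation matrix. At the hard edge this follows from
$E_{n+1}=-E_{n-1}$. In the bulk it holds because $(1,\pm i)$ are the
eigenvectors of rotations, and at the soft edge the matrix is $\pm1$. For even
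$r$ the columns come in pairs, and the determinant in (\ref{K}) is unchanged. In
(\ref{Kch}) only a common sign of the rows can change, and it cancels for even
$r$.
\end{proof}

At the hard edge the numerator arguments may also lie on $(-\infty,0]$, once the
factors $\zeta_i^\al$ (for the chUE, $\zeta_i^\nu$) are cancelled from both
sides. This follows from the last assertion of Theorem \ref{main}. For $L=M$ the
prefactors in (\ref{K}) and (\ref{Kch}) reduce to $C$, so the ratio itself
converges to a limit independent of $V$.

\section{Discussion}\label{con}

Theorems \ref{main} and \ref{ratios} cover the potentials, the values of $\al$,
both ensembles and the three regimes considered in \cite{AF}, for any numbers of
determinants in the numerator and denominator. They also give the amplitudes of
the wave functions, which are left open there.

The hard edge formulas agree with those of \cite{AF}. Two other formulas in the
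arXiv text of that paper have to be amended. First, the bulk asymptotics are
written there with the phases that belong to the origin, a cosine for even $n$
and a sine for odd $n$. By (\ref{bulk}) consecutive phases differ by
$\arccos\la$, which equals $\pi/2$ only at the origin. Second, the two rotated
Airy functions in (\ref{airy}) are assigned there to the opposite half planes,
which Lemmas \ref{sign} and \ref{select} exclude. Note also that away from the
origin the factors $w(z)^{\pm1/2}$ are in general not constant on the
microscopic scale. This is why we kept them in the wave functions and in
$\mathcal K_N$.

We have not computed the bulk phase $\theta_N$ or the sign $\kappa_N$ at the soft
edge. Both drop out when $L+M$ is even, and the sign is only an overall factor
otherwise. The Riemann--Hilbert method does provide such information, together
with error expansions, and it applies to analytic potentials with several cuts.
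In the present proof the one-cut assumption serves only to establish
Proposition \ref{coef}, while the inequalities of Lemma \ref{sign} do not depend
on the potential. It would be interesting to know whether they also select the
solution at multicritical points.

\end{document}
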